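# The Price of Delay in Logistic Bandits with a Fixed Decision Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Howson, Pike-Burke and Filippi bounded the regret penalty for delayed rewards in generalised linear bandits by $\widetilde O(d^{3/2}\mathbb E[\tau]/\kappa)$, and asked whether the dimension can be removed. For linear bandits on a fixed decision set, it can. We show that for logistic bandits it cannot, if the rest of the bound is to stay within a polynomial factor of the regret attainable with immediate feedback. Let $m\approx\log(1/\kappa)$ bound the norm of the parameter, and let $D=\min\{d,m^2\}$. We construct one fixed decision set on which immediate feedback allows regret $\widetilde O(\sqrt{DT})$ for every parameter vector, while a constant delay $\tau$ forces regret of order $D^{1-\epsilon}\tau$, for delays up to a stretched exponential in $D$. Conversely, a penalty of $\widetilde O(D)\,\mathbb E[\tau]$ is attainable on every fixed decision set. Both bounds cover arbitrary delay distributions, and show that $D$ multiplies a low quantile of the delay rather than its mean.

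## 1 Introduction

Logistic bandits model decisions with binary outcomes, such as whether a customer buys or a patient recovers. These outcomes often become known long after the decision, and the learner must keep acting while it waits. In the $K$-armed bandit, the waiting adds regret of the order of the expected delay $\mathbb E[\tau]$, however many arms there are (Lancewicki et al., 2021).

For generalised linear bandits, Howson et al. (2023) give the regret bound $\widetilde O\big((d\sqrt T+d^{3/2}\mathbb E[\tau])/\kappa\big)$. Here $d$ is the dimension, $T$ is the horizon and $\kappa$ is the smallest slope of the link function. They leave open whether the delay penalty must depend on $d$. For linear rewards and a fixed decision set it need not, because the learner can explore all directions at once and then wait for the results together.

The logistic link obstructs this strategy. An action with a very negative logit almost always returns zero, so a design chosen in advance may need about $1/\kappa\approx e^m$ samples. With immediate feedback, this exponential cost is avoidable on many decision sets (Abeille et al., 2021). We therefore measure the penalty against the regret attainable *on the same decision set* with immediate feedback. Allowing any polynomial loss in that benchmark, we show that the worst-case coefficient of $\mathbb E[\tau]$ is
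$$\min\{d,\ \log^2(1/\kappa)\}^{1-o(1)},$$
up to a logarithmic factor.

### 1.1 Related Work

Joulani et al. (2013) convert any $K$-armed bandit algorithm into one for delayed feedback at an additive cost. Lancewicki et al. (2021) obtain bounds in terms of quantiles of the delay. For generalised linear bandits, the penalty of Zhou et al. (2019) grows with the horizon, and Howson et al. (2023) remove this growth.

Dimension-free penalties for linear bandits on a fixed decision set follow from Vakili et al. (2023) and Schlisselberg et al. (2026). The latter work also proves a lower bound of order $\sqrt d$ times the expected delay, up to a logarithm, when delays depend on the losses. Han et al. (2020) prove a lower bound of order $\sqrt d$ times the batch length when an adversary changes the decision set. These are the closest lower bounds to ours. Our construction uses neither reward-dependent delays nor changing decision sets.

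For logistic bandits with immediate feedback, Faury et al. (2020) move $1/\kappa$ into a lower-order term. Dong et al. (2019) and Abeille et al. (2021) show that whether this term is needed depends on the decision set. Sawarni et al. (2024) give algorithms with few policy updates, whose lower-order terms remain exponential in $m$.

We borrow several ideas. Revealing a hidden object one piece at a time is the standard method for parallel lower bounds (Nemirovski, 1994). Placing information in suboptimal actions goes back at least to Amin et al. (2011). Our constraints resemble linear programming decoding (Feldman et al., 2005), applied to product codes (Elias, 1954). The algorithms use regret balancing (Abbasi-Yadkori et al., 2020), barycentric spanners (Awerbuch and Kleinberg, 2008), reference models (Foster et al., 2021), and a reduction from delays to batches in the spirit of Yang et al. (2023).

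### 1.2 Contributions

Our main result, Theorem 1, is a decision set that is easy with immediate feedback and hard with delay. It is easy for *all* $\theta^*\in\mathbb R^d$, so the separation does not rely on a specially chosen parameter class. We achieve this by building an error-correcting code into the actions.

Theorem 2 is a matching upper bound for every fixed decision set. Its delay penalty is at most $O(\min\{m^2,d\log(1+m)\}\,\mathbb E[\tau])$, with no dependence on the horizon. The algorithm needs no knowledge of the delay distribution.

Together, the theorems identify which delays make the dimension matter. Constant delays do, while exponential and uniform delays admit a penalty of $5\,\mathbb E[\tau]$.

## 2 Problem Formulation

The learner is given a finite decision set $\mathcal A$ in the unit ball of $\mathbb R^d$ and a bound $m\ge1$ on $\|\theta^*\|_2$. Let $\mu(z)=1/(1+e^{-z})$. We call $\langle x,\theta\rangle$ the *logit* of $x$, and write
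$$\mu_\theta(x)=\mu(\langle x,\theta\rangle),\qquad \mu^*_\theta=\max_{x\in\mathcal A}\mu_\theta(x),\qquad \Delta_\theta(x)=\mu_\theta^*-\mu_\theta(x).$$
The regret is $\hat R_T=\sum_{t\le T}\Delta_{\theta^*}(X_t)$. The slope parameter $\kappa=\dot\mu(m)$ lies between $e^{-m}/4$ and $e^{-m}$.

### 2.1 Delayed Feedback Learning Setting

In round $t$:

1. The learner plays $X_t\in\mathcal A$.
2. The environment draws a Bernoulli reward $Y_t$ with mean $\mu_{\theta^*}(X_t)$, and a delay $\tau_t\in[0,\infty)$.
3. The pair $(t,Y_t)$ is delivered at the end of round $\lceil t+\tau_t\rceil$.

This is the protocol of Howson et al. (2023), with the same decision set in every round.

### 2.2 Assumptions

**Assumption 1 (Independent Delays).** The delays are independent and identically distributed, and independent of the randomness in the rewards and in the learner.

For $q\in(0,1)$, let $\tau(q)=\min\{t\ge0:\mathbb P(\tau\le t)\ge q\}$. We define the *effective delay* as
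$$\omega=\inf_{0<q<1}\{\tau(q)+1/q\}.$$
A constant delay $\tau$ has $\omega=\tau+1$. Markov's inequality gives $\tau(1/2)\le2\mathbb E[\tau]$.

**Assumption 2 (Immediate-Feedback Benchmark).** There is $Q\ge1$ such that, for each $N\le T$, some policy $\pi_N$ with immediate feedback has $\mathbb E[\hat R_N]\le Q\sqrt N$ on $\mathcal A$ whenever $\|\theta^*\|_2\le m$.

Assumption 2 always holds with $Q=\sqrt T$. The smallest valid $Q$ measures the difficulty of $\mathcal A$ without delays.

### 2.3 Notation

We write $D=\min\{d,m^2\}$ and $D_+=\min\{m^2,3d\log(1+m)\}$. The symbol $\widetilde O$ hides polylogarithmic factors in $d,m,Q$ and $T$. A *batch* is a list of actions whose rewards are revealed only after the whole list is played. We identify an action $x$ with the linear form $\theta\mapsto\langle x,\theta\rangle$.

## 3 A Hard Decision Set

The parameter will encode a string of signs that can be read only through overlapping windows. A learner who knows a prefix can find the next sign, but guessing a whole window almost never produces a reward.

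The difficulty is to keep the problem easy for every other parameter. If part of the string were erased, the optimal action could become impossible to find even without delay. We prevent this with a small set of *guard* actions, one of which becomes attractive whenever the string is damaged.

### 3.1 Construction

We use coordinates $\theta_0,\theta_1,\dots,\theta_n$ and ignore any others. For a sign vector $u$, define the *deficit* $\delta^u_i(\theta)=\theta_0-u_i\theta_i$. For $s\in\{\pm1\}^n$, let $\bar\delta^s=\frac1n\sum_i\delta_i^s$. The next lemma gives linear constraints under which the average deficit controls every individual deficit.

**Lemma 1.** *Let $r$ be a positive multiple of $8$ and let $h\ge1$. Put $n=r^h$, $k=(r/4)^h$ and $L=8^h$. There are a set $\mathcal S\subset\{\pm1\}^n$ and a family $\mathcal G$ of at most $(2+h2^{r/4})n$ linear forms, each of norm at most $13$, such that:*

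1. *restriction to the first $k$ coordinates is a bijection from $\mathcal S$ to $\{\pm1\}^k$;*
2. *$g(1,s)\le0$ for all $g\in\mathcal G$ and $s\in\mathcal S$;*
3. *if $\eta\ge0$ and $g(\theta)\le\eta$ for all $g\in\mathcal G$, then for all $s\in\mathcal S$ and $i\le n$,*
$$-\eta\le\delta_i^s(\theta)\le L\big(\bar\delta^s(\theta)+\eta\big).$$

*Proof.* See Appendix A.1. ∎

Fix an integer window length $w$ with $1\le w\le k$, and set $\sigma=672Lw^2$. For $i\le k$, let $J_i=\{\max(1,i-w+1),\dots,i\}$. The hard parameters are $\theta^s=\sigma(1,s)$ for $s\in\mathcal S$. The decision set $\mathcal A$ consists of the following actions.

| Action | Linear form | Logit under $\theta^s$ |
|---|---|---|
| Zero | $0$ | $0$ |
| Anchor | $a=\theta_0/\sigma$ | $1$ |
| Guard, for $g\in\mathcal G$ | $g/14-wa$ | at most $-w$ |
| Probe, for $i\le k$ and $u\in\{\pm1\}^{J_i}$ | $p_{i,u}=a/2-\sigma^{-1}\sum_{j\in J_i}\delta_j^u$ | $\frac12-2\sum_{j\in J_i}\mathbf 1\{u_j\ne s_j\}$ |
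| Target, for $s'\in\mathcal S$ | $f_{s'}=2a-\bar\delta^{s'}/(56w)$ | $2$ if $s'=s$, otherwise at most $-w$ |

Each deficit has norm $\sqrt2$, so every action has norm at most one. To verify the last row, suppose $s'\ne s$. Some deficit $\delta_i^{s'}(\theta^s)$ equals $2\sigma$. Lemma 1 with $\eta=0$ then gives $\bar\delta^{s'}(\theta^s)\ge2\sigma/L$, and hence $f_{s'}(\theta^s)\le2-24w\le-w$.

We call zero, the anchor and the guards *basic*. There are at most $K=2+(2+h2^{r/4})n$ basic actions, and $K\ge k$.

### 3.2 Regret Bounds for the Hard Decision Set

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are constants $D_\epsilon$ and $C_\epsilon$ with the following property. Whenever $D=\min\{d,m^2\}\ge D_\epsilon$, there is a finite decision set in the unit ball of $\mathbb R^d$ for which both statements below hold at every horizon $T$.*

*(a) With immediate feedback, some policy has $\mathbb E[\hat R_T]\le C_\epsilon\sqrt{DT\log(2T)}$ for all $\theta^*\in\mathbb R^d$.*

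*(b) For every delay distribution and every policy, even one that knows the distribution, there is $\theta^*$ with $\|\theta^*\|_2\le m$ and*
$$\mathbb E[\hat R_T]\ge\frac1{28}\min\Big\{T,\ D^{1-\epsilon}\omega,\ \exp\big(D^{\epsilon/10}\big)\Big\}.$$

*Proof.* We analyse the construction for general $r,h,w$ and choose these at the end. Part (a) rests on a dichotomy: either a basic action is optimal, or the probes spell out an optimal target.

**Lemma 2.** *Let $\theta\in\mathbb R^d$, and evaluate all forms at $\theta$. If no basic action is optimal, then some target $f_s$ is optimal, $a>0$ and $f_s\le4a$. Moreover, for every $i\le k$:*

- *the probe on $J_i$ that agrees with $s$ has logit in $[0,a]$;*
- *the probe on $J_i$ that disagrees with $s$ only at $i$ has logit in $[-2a,-a]$.*

*Proof.* See Appendix A.2. ∎

A learner with immediate feedback can try both cases side by side.

**Lemma 3.** *With immediate feedback, some policy has $\mathbb E[\hat R_T]=O(\sqrt{KT\log(2T)})$ on $\mathcal A$ for all $\theta^*\in\mathbb R^d$.*

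*Proof.* See Appendix A.3. ∎

For part (b), we divide time into *blocks*. A block ends as soon as a reward generated within it is delivered, and the next block starts in the following round. Decisions in a block can therefore use only rewards from earlier blocks.

The length of the first block is $\xi_1=\min_{j\ge1}\lceil j+\tau_j\rceil$. This is a stopping time for the delay sequence, so the block lengths $\xi_1,\xi_2,\dots$ are independent and identically distributed. We claim that
$$\mathbb P(\xi_1>\omega/6)\ge1/2.\tag{1}$$
If $\omega\le3$, this follows from $\xi_1\ge1$. Otherwise take $q=3/\omega$, so that $\tau(q)\ge2\omega/3$. The event $\xi_1\le\omega/6$ requires one of the first $\lfloor\omega/6\rfloor$ delays to be below $\tau(q)$. This has probability at most $q\omega/6=1/2$.

Draw $s$ uniformly from $\mathcal S$ and set $\theta^*=\theta^s$. By Lemma 1, the signs $s_1,\dots,s_k$ are independent and uniform. Condition on the delays and on the internal randomness of the policy, and put
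$$B=\lfloor k/w\rfloor,\qquad T'=\min\big\{T,\ \xi_1+\dots+\xi_B,\ \lfloor e^{w/2}/4\rfloor\big\}.$$
Generate the rewards as $Y_t=\mathbf 1\{U_t\le\mu_{\theta^*}(X_t)\}$, with independent uniform variables $U_t$.

Call an action *open* in block $b$ if it is zero, the anchor, or a probe $p_{i,u}$ with $i\le bw$. Call it *closed* otherwise. Consider an auxiliary run of the policy that uses the same $U_t$, but in which closed actions always return zero.

The mean of an open action in block $b$ depends on $s$ only through $s_1,\dots,s_{bw}$. By induction, the auxiliary action $X_t'$ in block $b\le B$ is a function of $s_1,\dots,s_{(b-1)w}$ and the uniforms of earlier blocks. It is therefore independent of $U_t$ and of the remaining signs among the first $k$. There are at least $w$ such signs.

Call round $t$ *bad* if $X_t'$ is closed and either $X_t'=f_s$ or $U_t\le\mu_{\theta^*}(X'_t)$. Using $\mu(z)\le e^z$, we bound the probability of a bad round given $X_t'$.

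- For a guard, it is at most $e^{-w}$.
- For a target, it is at most $2^{-w}+e^{-w}$.
- For a closed probe, the window consists of $w$ signs beyond position $(b-1)w$. The probability is at most $e^{1/2}\big(\frac{1+e^{-2}}2\big)^w$.

Each bound is at most $2e^{-w/2}$. So with probability at least $1/2$, none of the first $T'$ rounds is bad. On this event the true and auxiliary runs coincide, and $f_s$ is not played. Every other action has gap at least $\mu(2)-\mu(1)>1/7$, so the conditional expected regret is at least $T'/14$.

By (1), with probability at least $1/2$, at least half of the first $B$ blocks are longer than $\omega/6$. Averaging over the delays, we find that some $s\in\mathcal S$ has
$$\mathbb E[\hat R_T]\ge\frac1{28}\min\big\{T,\ B\omega/12,\ \lfloor e^{w/2}/4\rfloor\big\}.\tag{2}$$

It remains to choose the parameters. Fix a multiple $r$ of $8$ with $r/4\ge(64r)^{1-\epsilon/3}$, and let $w=\lceil D^{\epsilon/9}\rceil$. Let $h$ be the largest integer with $10^6w^4(64r)^h\le D$. For large $D$ we have $h\ge1$. Since $L^2n=(64r)^h$,
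$$n+1\le d,\qquad \|\theta^s\|_2^2=672^2L^2w^4(n+1)\le D\le m^2,\qquad K=O_\epsilon(D).$$
Lemma 3 now gives part (a). By the maximality of $h$,
$$\frac kw\ge\frac1w\Big(\frac{D}{64\cdot10^6\,r\,w^4}\Big)^{1-\epsilon/3}=\Omega_\epsilon\big(D^{1-8\epsilon/9}\big).$$
For large $D$, this gives $w\le k$ and $B\ge12D^{1-\epsilon}$. We also have $\lfloor e^{w/2}/4\rfloor\ge\exp(D^{\epsilon/10})$. Part (b) follows from (2). ∎

**Remark 1.** Let $d$ and $m$ be large and polynomially related. Consider any guarantee, valid on all fixed decision sets, of the form
$$\mathrm{poly}(d,m,Q,\log T)\sqrt T+P\,\mathbb E[\tau],$$
where $P$ depends only on $d$ and $m$. Apply Theorem 1 with a constant delay $\tau$ and $T=\lceil D^{1-\epsilon}(\tau+1)\rceil$. If $\tau$ is a large enough polynomial in $d$, the first term is at most half of the lower bound. Hence $P\ge D^{1-\epsilon}/56$. At $m=\sqrt d$ this is of order $m\cdot d^{1/2-\epsilon}$, so rescaling the parameter does not explain the effect. The theorem does not restrict guarantees that pay $1/\kappa$ in their delay-free terms.

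**Remark 2.** For larger $m$, the code can be dropped. The three properties in Lemma 1 hold with $\mathcal S=\{\pm1\}^n$, $k=L=n=d-1$ and only the $2n$ forms $\pm\theta_i-\theta_0$, because $\delta_i^s+\eta\le\sum_j(\delta_j^s+\eta)$. Take $w=\lceil2\log(4T)\rceil$, and suppose $w<d$ and $m\ge672w^2d^{3/2}$. Then (2) gives regret $\Omega(\min\{T,d\omega/\log(4T)\})$. The code is what lowers the required norm from about $d^{3/2}$ to about $\sqrt d$.

## 4 A Matching Algorithm

The algorithm first finds a nearly optimal action using few batches. It then runs a batched policy with $\sqrt T$ regret, and plays that action whenever it has to wait.

### 4.1 Batched Procedures

Both procedures simulate the policies $\pi_N$ of Assumption 2 on estimated models. Simulation requires no real feedback. We assume $T\ge2$ throughout.

**Lemma 4.** *Let $0<\alpha\le1/d$ and $N=\lceil64Q^2/\alpha^2\rceil$, and suppose $N\le T$. There is a procedure that uses at most $4D_+$ batches and $\widetilde O(d^3N^5)$ plays, and returns an action with gap at most $\alpha$ with probability $1-O(1/T)$.*

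*Proof.* See Appendix A.4. ∎

**Lemma 5.** *There is a policy whose first $T$ plays use at most $B_0$ batches and have expected regret $\widetilde O(dQ\sqrt T)$. Here $B_0=\widetilde O(d)$ is known in advance and $B_0\ge d$.*

*Proof.* See Appendix A.5. ∎

**Algorithm 1.**

1. Run the procedure of Lemma 4 with $\alpha=1/B_0$. To execute a batch, cycle through its list until every entry has a delivered reward. Let $\hat x$ be the output.
2. Run the policy of Lemma 5. To execute a batch, play each entry $\lceil2\log_2T\rceil$ times. Then play $\hat x$ until every entry has a delivered reward.

In both stages, each entry is assigned its first delivered reward, with ties broken by the order of play. If $\lceil64Q^2B_0^2\rceil>T$, the algorithm instead plays arbitrarily.

### 4.2 Regret Bounds for Algorithm 1

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For all $\|\theta^*\|_2\le m$ and all $q\in(0,1)$, Algorithm 1 satisfies*
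$$\mathbb E[\hat R_T]\le4D_+\,\tau(q)+\tau(1/2)+\widetilde O\Big(dQ\sqrt T+\frac{d^{13}Q^{10}}q\Big).$$
*In particular, $q=1/2$ gives a delay penalty of at most $10D_+\mathbb E[\tau]$.*

*Proof.* Put $N=\lceil64Q^2B_0^2\rceil=\widetilde O(d^2Q^2)$. If $N>T$, the trivial bound $\hat R_T\le T$ suffices, so assume $N\le T$. The reward assigned to each entry is selected using only the delays. By Assumption 1, the two procedures therefore receive independent rewards with the correct means.

Let $u=\lceil2\log(T)/q\rceil$. Call an entry in the first stage *slow* if its first $u$ scheduled plays all have delays above $\tau(q)$. Call an entry in the second stage slow if all its plays have delays above $\tau(1/2)$. Each entry is slow with probability at most $T^{-2}$. With probability at least $1-1/T$, none of the first $T$ entries is slow.

On this event, a first-stage batch with $j$ entries takes at most $ju+\tau(q)+1$ of the first $T$ rounds. By Lemma 4, the first stage has regret at most
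$$4D_+(\tau(q)+1)+u\cdot\widetilde O(d^{13}Q^{10}).$$

In the second stage, the repeated entries have expected regret $\widetilde O(dQ\sqrt T)$ by Lemma 5. There are at most $B_0$ waits, each lasting at most $\tau(1/2)+1$ rounds. When Lemma 4 succeeds, $\hat x$ has gap at most $1/B_0$, so the waits cost at most $\tau(1/2)+1$ in total. The failure events have probability $O(1/T)$ and contribute $O(1)$. ∎

## 5 Common Delay Distributions

We apply the theorems to delays with a positive minimum, and to the three families simulated by Howson et al. (2023). Lower bounds are subject to the two other terms in the minimum of Theorem 1.

**Delays with a positive minimum.** Suppose the delay lies in $[\tau_0,2\tau_0]$. Then $\omega\ge\tau_0$. The worst-case penalty is $\Omega(D^{1-\epsilon}\tau_0)$ and $O(D_+\tau_0)$, so the theorems match.

**Exponential and uniform delays.** Suppose the delay is exponential, or uniform on $[0,2\mathbb E[\tau]]$. Then $\tau(q)\le2q\,\mathbb E[\tau]$ for $q\le1/2$. Taking $q=1/(2D_+)$ gives
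$$\mathbb E[\hat R_T]\le5\,\mathbb E[\tau]+\widetilde O\big(dQ\sqrt T+d^{14}Q^{10}\big).$$
The coefficient of $\mathbb E[\tau]$ is now an absolute constant. These distributions also satisfy $\tau(q)\ge q\,\mathbb E[\tau]$, so Theorem 1 still forces regret of order $D^{1-\epsilon}\sqrt{\mathbb E[\tau]}$.

**Pareto delays.** With scale one and shape at least one, the median is at most two. The bound of Theorem 2 then does not depend on the mean at all.

## 6 Conclusion

On a fixed decision set, the logistic link can make learning sequential. A learner that stays polynomially close to the immediate-feedback benchmark may have to wait for feedback nearly $\min\{d,\log^2(1/\kappa)\}$ times, and essentially that many waits suffice. This limits how far the penalty of Howson et al. (2023) can be reduced.

Some gaps remain. The lower bound loses a factor $D^\epsilon$. For general delay distributions, the two theorems differ by a polynomial factor in the $1/q$ term, and the upper bound has an extra median term. Algorithm 1 loses a factor $d$ in the leading term, has a large additive polynomial, and is not computationally efficient. Theorem 1 also applies to the model with changing decision sets, which includes fixed ones, but we have not extended Theorem 2 to that model.

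## A Missing Proofs

### A.1 Proof of Lemma 1

Take a binary linear code of length $r$, dimension $r/4$ and distance at least $r/8$ (Appendix B). Let $\mathcal S$ be its $h$-fold tensor power. We write both codes with signs. The coordinates of $\mathcal S$ form the grid $\{1,\dots,r\}^h$, and each word of $\mathcal S$ restricts to a word of the base code on every axis-parallel line.

The tensor power is linear of dimension $k$, so some $k$ coordinates determine its words bijectively. Labelling these coordinates first gives property 1.

The family $\mathcal G$ contains the $2n$ forms $\pm\theta_i-\theta_0$. For each axis-parallel line $\ell$, each base codeword $c$ on $\ell$ and each $i\in\ell$, it also contains
$$\delta_i^c-\frac8r\sum_{j\in\ell}\delta_j^c.\tag{3}$$
There are $hn/r$ lines, which gives the stated count. All norms are at most $9\sqrt2<13$.

At $(1,s)$, the first $2n$ forms are non-positive. If $s$ agrees with $c$ on $\ell$, then (3) vanishes. Otherwise they differ in at least $r/8$ positions. The subtracted term is then at least $2$, while $\delta_i^c\le2$. This proves property 2.

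For property 3, the first $2n$ forms give $\delta_i^s\ge-\eta$. Let $E_i=\delta_i^s+\eta$, and let $A_j$ denote averaging along axis $j$. Taking $c$ in (3) to be the restriction of $s$ gives, coordinatewise,
$$E\le8A_j\delta^s+2\eta\le8A_jE.$$
Averaging preserves coordinatewise inequalities. Hence $E\le8^hA_1\cdots A_hE=L(\bar\delta^s+\eta)$. ∎

### A.2 Proof of Lemma 2

Let $v$ be the largest logit of a basic action, so $v\ge\max\{0,a\}$. Every $g\in\mathcal G$ satisfies $g\le14(v+wa)\le28wv$. Thus Lemma 1 applies with $\eta=28wv$, and all deficits are at least $-28wv$. It follows that
$$p_{i,u}\le\frac v2+\frac{28w^2v}\sigma\le v,\qquad f_s\le2a+\frac v2.$$

If no basic action is optimal, the optimal action must therefore be a target with $f_s>v$. The second inequality then gives $v<4a$. Hence $a>0$ and $f_s<4a$. Also,
$$\bar\delta^s=56w(2a-f_s)\le56wv.$$
By Lemma 1, every $j$ satisfies $|\delta_j^s|\le84Lwv\le336Lwa$. Equivalently, $|\delta_j^s|/\sigma\le a/(2w)$.

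The probe that agrees with $s$ is therefore within $a/2$ of $a/2$. Flipping sign $i$ replaces $\delta_i^s$ by $2\sigma a-\delta_i^s$, so the flipped probe is within $a/2$ of $-3a/2$. ∎

### A.3 Proof of Lemma 3

We may assume $K\le T$, since otherwise the bound is trivial. Put $\iota=2\log(2T)$ and $\rho=35\sqrt{K\iota T}$. We define two policies, each of which uses only its own rewards.

*Policy I* is UCB on the basic actions. It plays each once, and then uses the bonus $\sqrt{\iota/j}$ for an action played $j$ times.

*Policy II* decodes $s_1,\dots,s_k$ in order. To decide $s_i$, it alternates between the two probes on $J_i$ that agree with its earlier decisions. It stops when, after $j$ plays of each, their empirical means differ by more than $2\sqrt{\iota/j}$, and it selects the larger. After $k$ decisions, it plays the corresponding target.

Consider a $T$-round run of each policy. By the Azuma–Hoeffding inequality and a union bound, the following hold with probability at least $1-1/T$:

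- for each basic action, and each of the $2k$ probes named in Lemma 2 when they exist, the mean of the first $j$ rewards is within $\sqrt{\iota/j}$ of its expectation for all $j\le T$;
- at all times, the total reward of each policy is within $\sqrt{\iota T}$ of the sum of the means of its actions.

We work on this event. If a basic action is optimal, a play of Policy I after $j\ge1$ earlier plays of the same action has gap at most $2\sqrt{\iota/j}$. Its regret is thus at most $K+4\sqrt{K\iota T}\le\rho$.

Otherwise, apply Lemma 2 and let $\gamma=\mu(a)-1/2>0$. At each step, the correct probe beats the incorrect one by at least $\gamma$. By induction, every decision is correct and takes at most $17\iota/\gamma^2$ plays of each probe. Since $\mu-1/2$ is odd and is concave on $[0,\infty)$, each such play has gap at most $\mu(4a)-\mu(-2a)\le6\gamma$. The regret of Policy II is therefore at most
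$$6\gamma\min\{T,\ 34k\iota/\gamma^2\}\le6\sqrt{34k\iota T}\le\rho.$$

The final policy alternates between the two and compares their total rewards after each pair of rounds. If one trails by more than $\rho+2\sqrt{\iota T}$, it is dropped permanently. A policy with regret at most $\rho$ is never dropped. At the last comparison it passes, the other policy has regret at most $2\rho+4\sqrt{\iota T}$, and it plays at most once more. The total is at most $3\rho+4\sqrt{\iota T}+1$. The failure event adds at most one in expectation. ∎

### A.4 Proof of Lemma 4

**Measurements.** Put $M=\log(4N)$, and let $[z]$ denote $z$ clipped to $[-M-7,M+7]$. To *measure* an action $x$, play it $n_0$ times, compute its empirical mean $\hat\mu(x)$, and set $z(x)=[\mu^{-1}(\hat\mu(x))]$.

The map $p\mapsto[\mu^{-1}(p)]$ is Lipschitz with constant $16e^7N$. The procedure will make $\widetilde O(dN)$ measurements. By Hoeffding's inequality, we can choose $n_0=\widetilde O(d^2N^4)$ so that, with probability at least $1-1/T$, all of them satisfy
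$$|\hat\mu(x)-\mu_{\theta^*}(x)|\le\alpha/4,\qquad\big|z(x)-[\langle x,\theta^*\rangle]\big|\le\frac1{dN}.\tag{4}$$
We assume (4) below.

**Surprises.** The procedure maintains a centre $c$, initially zero. A measurement is a *surprise* if $|z(x)-[\langle x,c\rangle]|>2$. Clipping is monotone and $1$-Lipschitz, so a surprise identifies $y\in\{x,-x\}$ with
$$\langle y,\theta^*-c\rangle\ge1.$$
We then update $c$ by one of two classical rules.

- If $D_+=m^2$, use the perceptron update $c\leftarrow c+y$. This decreases $\|\theta^*-c\|_2^2$ by at least one, so there are at most $m^2$ updates.
- Otherwise, let $c$ be the centroid of a convex body, initially the ball of radius $m+1$. Intersect the body with $\{\theta:\langle y,\theta-c\rangle\ge0\}$. The body always contains the unit ball around $\theta^*$. By Grünbaum's inequality (Appendix B), there are at most $3d\log(1+m)$ updates.

In both cases there are at most $D_+$ updates. The procedure stops with an arbitrary output if this number would be exceeded.

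**One iteration.** An iteration has two batches. If either contains a surprise, we make one update and start a new iteration.

For the first batch, let $\mathcal V=\{x\in\mathcal A:|\langle x,c\rangle|\le M+3\}$. Choose from $\mathcal V$ a basis of its span with maximal volume, and measure the basis actions. By Cramer's rule, every element of $\mathcal V$ has coefficients in $[-1,1]$ in this basis.

If there is no surprise, each basis action has $|[\langle x,\theta^*\rangle]|\le M+6$, so its logit is not clipped. By (4), the linear extension $\hat z$ of the measurements is within $1/N$ of the true logit throughout $\mathcal V$. Define the surrogate model
$$\tilde\mu(x)=\begin{cases}\mu(\hat z(x)),&x\in\mathcal V,\\ \mu(\langle x,c\rangle),&x\notin\mathcal V.\end{cases}$$

For the second batch, simulate $\pi_N$ on the surrogate model $\lceil\log_2(T(D_++1))\rceil$ times independently. Measure every action played in these simulations. If there is no surprise, return the one with the largest empirical mean.

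**Correctness.** Call $x$ *misjudged* if $|\tilde\mu(x)-\mu_{\theta^*}(x)|>1/(4N)$. Since $\mu$ is $1/4$-Lipschitz, a misjudged action lies outside $\mathcal V$. Suppose $\langle x,c\rangle<-M-3$; the other case is symmetric. Then $\langle x,\theta^*\rangle>-M$, since otherwise both means would lie in $[0,1/(4N)]$. So measuring a misjudged action produces a surprise.

Couple one simulation with a run of $\pi_N$ on the true model. Except with probability $N\cdot\frac1{4N}=\frac14$, their actions agree up to and including the first misjudged action, or throughout if there is none. The true run has expected regret at most $Q\sqrt N\le N\alpha/8$. By Markov's inequality, it contains an action with gap at most $\alpha/2$ with probability at least $3/4$.

Thus each simulation contains a misjudged action or an action with gap at most $\alpha/2$, with probability at least $1/2$. With probability at least $1-1/T$, some simulation does so in every iteration. The final iteration has no surprise, so it contains an action with gap at most $\alpha/2$. By (4), the output has gap at most $\alpha$.

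There are at most $2(D_++1)\le4D_+$ batches. Since $N\ge d$ and $D_+=\widetilde O(d)$, there are $\widetilde O(dN)$ measurements and $\widetilde O(d^3N^5)$ plays. ∎

### A.5 Proof of Lemma 5

Let $\Theta_0$ be a $T^{-2}$-net of the ball of radius $m$, contained in that ball, with $|\Theta_0|\le(1+2mT^2)^d$. Moving $\theta^*$ to its nearest net point changes the law of $T$ plays by at most $1/T$ in total variation, and each gap by at most $T^{-2}$. This changes the expected regret by $O(1)$, so we assume $\theta^*\in\Theta_0$.

Put $\Lambda=\lceil2\log(|\Theta_0|T)\rceil=\widetilde O(d)$. If $T<\Lambda^2$, any single batch has regret at most $\Lambda\sqrt T$. So assume $T\ge\Lambda^2$.

**The policy.** Maintain a candidate set $\mathcal C$, initially $\Theta_0$. Run a phase for each power of two $N\le2T/\Lambda^2$, in increasing order. A phase begins with $8\Lambda$ iterations of the following steps.

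1. Let $\bar\mu(x)$ be a median of the values $\mu_\theta(x)$ over $\theta\in\mathcal C$. Simulate $\pi_N$ on the model $\bar\mu$, obtaining $x_1,\dots,x_N$.
2. For $j=1,2,4,\dots$, up to the first power of two that is at least $256\Lambda N$, run one batch as follows.
   - Let $\ell$ be the largest index in $\{0,\dots,N\}$ such that some $\theta\in\mathcal C$ has $\sum_{i\le\ell}\Delta_\theta(x_i)\le4Q\sqrt N$.
   - Draw $j$ independent uniform indices $i\in\{1,\dots,N\}$, and play $x_i$ for those with $i\le\ell$.
   - Remove each candidate whose log-likelihood on this batch is more than $2\Lambda$ below the maximum over $\mathcal C$.

The phase ends with one batch of $\Lambda^2N$ draws from a distribution $p$ on $\mathcal A$ that maximises $\min_{\theta\in\mathcal C}\mathbb E_{x\sim p}[\mu_\theta(x)]$.

The last phase makes more than $T$ plays, so it suffices to bound the regret of the whole run. The number of batches is $O(\Lambda\log^2T)$, which is also $O(\Lambda^3)$. Let $B_0$ be the larger of this bound and $d$.

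**Elimination.** Let $H$ be the squared Hellinger distance between Bernoulli distributions (Appendix B). For a batch with parameters $j$ and $\ell$, put
$$h_\theta=\frac1N\sum_{i\le\ell}H\big(\mu_\theta(x_i),\mu_{\theta^*}(x_i)\big).$$
The likelihood ratio $Z_\theta$ of $\theta$ against $\theta^*$ satisfies $\mathbb E[\sqrt{Z_\theta}]=(1-h_\theta)^j\le e^{-jh_\theta}$. By Markov's inequality, $\log Z_\theta\le2\Lambda-2jh_\theta$ for all $\theta\in\Theta_0$, except with probability $|\Theta_0|e^{-\Lambda}\le e^{-\Lambda/2}/T$.

Hence, with probability $1-O(1/T)$, the parameter $\theta^*$ survives every batch, and every survivor of a batch satisfies
$$jh_\theta\le2\Lambda,\qquad\frac1N\sum_{i\le\ell}|\mu_\theta(x_i)-\mu_{\theta^*}(x_i)|\le2\sqrt{\Lambda/j}.\tag{5}$$
The second inequality follows from the first by $|p-p'|\le\sqrt{2H(p,p')}$ and Cauchy–Schwarz.

**Progress.** In an iteration, write $H_i=H(\bar\mu(x_i),\mu_{\theta^*}(x_i))$. Let $\nu$ be the first index with $H_1+\dots+H_\nu>1/32$, or $N$ if there is none. Call the iteration *faithful* if
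$$\sum_{i\le\nu}\Delta_{\theta^*}(x_i)\le4Q\sqrt N.$$
A run of $\pi_N$ on the true model has this property with probability at least $3/4$. By Lemma 6 in Appendix B, the simulation has it with conditional probability at least $1/2$. By Azuma–Hoeffding, a phase has at least $2\Lambda$ faithful iterations, except with probability $e^{-\Lambda}\le T^{-2}$.

In a faithful iteration, $\theta^*$ itself ensures that $\ell\ge\nu$ in every batch. There are two cases.

*Case 1: $\sum_{i\le\nu}H_i>1/32$.* Consider the candidates at the start of the iteration. For each $i$, the median property shows that at least half of them have $H(\mu_\theta(x_i),\mu_{\theta^*}(x_i))\ge H_i$. For each candidate, take the fraction of the weight $\sum_{i\le\nu}H_i$ carried by the indices where this holds. These fractions lie in $[0,1]$ and average at least $1/2$. So at least a third of them are at least $1/4$.

Those candidates have $Nh_\theta>1/128$. Since the last batch has $j\ge256\Lambda N$, they are removed by (5). This case can occur at most $\log|\Theta_0|/\log(3/2)<2\Lambda$ times.

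*Case 2: $\sum_{i\le\nu}H_i\le1/32$.* Then $\ell=\nu=N$. By faithfulness and (5), the uniform distribution on the list has mean reward at least $\mu^*_{\theta^*}-5Q/\sqrt N$ under every survivor.

Case 2 therefore occurs in every phase. Consequently, the closing distribution $p$ has expected gap at most $5Q/\sqrt N$. Applying the same conclusion to the preceding phase shows that, throughout phase $N$,
$$\mu^*_\theta\ge\mu^*_{\theta^*}-8Q/\sqrt N\quad\text{for all }\theta\in\mathcal C.\tag{6}$$
For $N=1$, this is trivial.

**Regret.** Consider a batch with $j\ge2$, and suppose none of the events above has failed before it. The candidate that determines $\ell$ survived the preceding batch, which had $j/2$ draws and a prefix at least as long. By the definition of $\ell$, together with (5) and (6),
$$\frac1N\sum_{i\le\ell}\Delta_{\theta^*}(x_i)\le\frac{12Q}{\sqrt N}+2\sqrt{2\Lambda/j}.$$
The batch thus has conditional expected regret at most $12Qj/\sqrt N+3\sqrt{\Lambda j}$. This bound also holds for $j=1$.

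Summing over powers of two $j<512\Lambda N$ gives $O(\Lambda Q\sqrt N)$ per iteration. A phase, including its closing batch, costs $O(\Lambda^2Q\sqrt N)$. Summing over $N\le2T/\Lambda^2$ gives $O(\Lambda Q\sqrt T)$. The failure events add $O(1)$ to the regret of the first $T$ plays. ∎

## B Standard Results

**Azuma–Hoeffding inequality.** Suppose each of $j$ martingale differences lies, given the past, in an interval of length one. Their sum exceeds $x\ge0$ with probability at most $e^{-2x^2/j}$, and likewise for the lower tail.

**Gilbert–Varshamov bound.** If $8$ divides $r$, there is a binary linear code of length $r$, dimension $r/4$ and distance at least $r/8$. Indeed, a Hamming ball of radius $r/8$ has at most $2^{0.55r}$ points. While the dimension is below $r/4$, the balls around the codewords do not cover the space, and any uncovered vector can be added to the basis.

**Grünbaum's inequality (1960).** A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

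**Hellinger distance.** Define $H(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$. This increases as $p'$ moves away from $p$ in either direction. Two laws with likelihood ratio $Z$ have total variation distance at most $\sqrt{2(1-\mathbb E[\sqrt Z])}$. In particular, $|p-p'|\le\sqrt{2H(p,p')}$.

**Lemma 6.** *Run a policy for $N$ rounds with immediate feedback on either of two Bernoulli models, with mean functions $\mu_1,\mu_2:\mathcal A\to(0,1)$. Let $H_i=H(\mu_1(x_i),\mu_2(x_i))$. Let $\nu$ be the first index with $H_1+\dots+H_\nu>1/32$, or $N$ if there is none. Then the two laws of $(x_1,\dots,x_\nu)$ have total variation distance at most $1/4$.*

*Proof.* Let $Z_i$ be the likelihood ratio of the first $i$ rewards. Use the filtration generated by these rewards and $x_1,\dots,x_{i+1}$. The process $\sqrt{Z_i}/\prod_{j\le i}(1-H_j)$ is a martingale with mean one, and $\nu-1$ is a bounded stopping time. Since $\prod_{j<\nu}(1-H_j)\ge31/32$, optional stopping gives $\mathbb E[\sqrt{Z_{\nu-1}}]\ge31/32$.

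The stopped history has likelihood ratio $Z_{\nu-1}$ and determines $(x_1,\dots,x_\nu)$. The total variation distance is therefore at most $\sqrt{2/32}=1/4$. ∎
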